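# A NONLOCAL SECOND-ORDER CONDITION FOR ERROR BOUNDS IN BANACH SPACES AND ITS OPTIMAL CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Sun derived an error bound of order $m$ from an infinitesimal second-order condition in Banach spaces with modulus of smoothness of power $m$. For $1<m\le2$ we obtain the bound from a weaker, nonlocal condition, with a constant smaller by a factor of at least $m$. The new constant comes from an exit problem for martingales and is optimal for the nonlocal condition in each individual space. It is also optimal for the original condition when $m=2$, and in infinite-dimensional $L_p$ when $m=p<2$. A further weakening of the condition characterizes error bounds of order $m$. These error bounds hold precisely in the spaces that have an equivalent norm with modulus of smoothness of power $m$. On every other Banach space some Lipschitz function satisfies the condition of He and Sun but has no error bound of any order, even locally.

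**Key words.** error bound, Hölder-smooth subdifferential, martingale, smooth variational principle, renorming

**AMS subject classifications.** 46B20, 49J52, 60G42, 90C26, 90C31

## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space and $f:X\to\mathbb R\cup\{\infty\}$ a proper lower semicontinuous function. Write $S:=f^{-1}(-\infty,0]$ and $f_+:=\max\{f,0\}$. An error bound of order $m$ is an estimate

$$\operatorname{dist}^m(x,S)\le\gamma f_+(x)\quad\text{for all }x\in X,\tag{1.1}$$

where $\operatorname{dist}(x,\emptyset)=\infty$. We ask in which spaces (1.1) follows from second-order information on $f$, and with which constant $\gamma$.

The first-order theory is well developed. Linear and Hölder error bounds are characterized in complete metric spaces by slopes, in particular by nonlocal slopes; see [1, 5, 13, 14] and the recent paper [10]. These criteria require steps along which $f_+^{1/m}$ decreases in proportion to the length of the step. Second-order conditions ask for a much smaller decrease. They were studied by Huang and Ng [12] for Gâteaux differentiable functions and by Wu and Ye [19] in Hilbert spaces. He and Sun [11] considered the following condition at each $x$ with $0<f(x)<\infty$:

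$$\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle\xi,h\rangle}{\|h\|^m}<-\delta\quad\text{for every }\xi\in X^*.\tag{$\mathrm I_\delta$}$$

They state it for $\xi$ in the Hölder-smooth subdifferential $\partial_m^{HS}f(x)$. This is equivalent, because that set consists of the $\xi$ for which the lower limit exceeds $-\infty$. Their main result [11, Theorem 3.1] assumes that the norm has modulus of smoothness of power $m$ and gives (1.1) with $\gamma=mL/\delta$, where $L$ is the constant in (2.1) below. We know of no later sharpening of that theorem.

Following the idea of nonlocal slopes, we replace $(\mathrm I_\delta)$ by a condition that asks for a single step of arbitrary length:

$$\text{for every }\xi\in X^*\text{ there is }h\in X\text{ with }\ f_+(x+h)<f(x)+\langle\xi,h\rangle-\delta\|h\|^m.\tag{$\mathrm N_\delta$}$$

Since $f=f_+$ near $x$, condition $(\mathrm I_\delta)$ implies $(\mathrm N_\delta)$. We say that $f$ *satisfies* one of these conditions if it holds at every $x$ with $0<f(x)<\infty$. Throughout, $\delta>0$ and $1<m\le2$. No space of dimension at least two has modulus of smoothness of a power greater than $2$ [15].

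In section 2 we define a constant $K_m(X)\in[1,\infty]$, which is at most $L$ in the setting of [11]. In section 3 we prove that, when it is finite, $(\mathrm N_\delta)$ implies (1.1) with $\gamma=K_m(X)/\delta$ and with no smaller constant. For $m=2$ this is also the best constant under $(\mathrm I_\delta)$. We evaluate it for Hilbert spaces and infinite-dimensional $L_p$ spaces at their exponents of smoothness, and we give a necessary and sufficient version of the condition. In section 4 we show that an equivalent norm with modulus of smoothness of power $m$ is exactly what these error bounds require.

## 2. Smoothness and martingales

We write $B_r(x)$ for the open ball with center $x$ and radius $r$, and $B:=B_1(0)$.

**DEFINITION 2.1** (see [15]). *The norm of $X$ has modulus of smoothness of power $m$ if there is $s>0$ such that*

$$\rho_X(\tau):=\sup\{(\|x+h\|+\|x-h\|)/2-1:\|x\|=1,\ \|h\|=\tau\}\le s\tau^m\quad\text{for all }\tau>0.$$

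*We call $X$ $m$-smoothable if some equivalent norm has this property.*

For such a norm let $J_m$ be the derivative of $\|\cdot\|^m/m$. By [20] (see [11, Lemma 2.3]) there is $L>0$ with

$$\langle J_m(x)-J_m(y),x-y\rangle\le L\|x-y\|^m\quad\text{for all }x,y\in X.\tag{2.1}$$

Integrating $m\langle J_m(x+th)-J_m(x),h\rangle\le mLt^{m-1}\|h\|^m$ over $t\in[0,1]$ shows that

$$\|x+h\|^m\le\|x\|^m+m\langle J_m(x),h\rangle+C\|h\|^m\quad\text{for all }x,h\in X\tag{2.2}$$

holds with $C=L$.

We describe finite martingales as trees, so that only finite convex combinations are involved.

**DEFINITION 2.2.** *A martingale is a finite rooted tree whose nodes $\nu$ carry labels $x_\nu\in X$. The children $\nu'$ of each nonterminal node $\nu$ carry weights $p_{\nu'}>0$ with $\sum p_{\nu'}=1$ and $\sum p_{\nu'}x_{\nu'}=x_\nu$. Put $c_\nu:=0$ at terminal nodes and*

$$c_\nu:=\sum_{\nu'}p_{\nu'}\big(c_{\nu'}+\|x_{\nu'}-x_\nu\|^m\big)\tag{2.3}$$

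*at the other nodes. The martingale starts at the label of the root, and its cost is the value of $c$ at the root. It leaves a set $G$ if all terminal labels lie outside $G$. It is binary if each nonterminal node has two children.*

In probabilistic notation the cost is $\mathbb E\sum_k\|M_k-M_{k-1}\|^m$. For a bounded open set $G$, let $U_G(x)$ be the infimum of the costs of the martingales that start at $x$ and leave $G$. Let $V_G(x)\ge U_G(x)$ be the same infimum over binary martingales. Define

$$K_m(X):=1/U_B(0),\qquad\text{with }1/0=\infty.$$

Both $U_G$ and $V_G$ vanish outside $G$, and

$$U_{B_r(z)}(x)=r^m\,U_B\big((x-z)/r\big).\tag{2.4}$$

If $x=su$ with $\|u\|=1$ and $0\le s<1$, the one-step martingale from $x$ to $\pm u$ has weights $(1\pm s)/2$ and cost

$$(1-s^2)\,\frac{(1-s)^{m-1}+(1+s)^{m-1}}2\le1-\|x\|^2.\tag{2.5}$$

Hence $0\le U_B\le1$ and $K_m(X)\ge1$.

For $a\ge0$, let $\mathcal P(a)$ be the class of bounded continuous functions $u:X\to\mathbb R$ such that for each $x$ there is $\xi\in X^*$ with

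$$u(x+h)\ge u(x)+\langle\xi,h\rangle-a\|h\|^m\quad\text{for all }h\in X.\tag{2.6}$$

We have $\mathcal P(a)+\mathcal P(a')\subset\mathcal P(a+a')$. If $u\in\mathcal P(a)$ and $\lambda,r>0$, then $\lambda u((\cdot-z)/r)\in\mathcal P(\lambda ar^{-m})$. If $0\le u\le M$, taking $\|h\|=r$ in (2.6) gives

$$\|\xi\|\le M/r+ar^{m-1}\quad\text{for every }r>0.\tag{2.7}$$

The next lemma applies Burkholder's method of value functions [4]. The connection between martingale costs and smoothness is due to Pisier [18].

**LEMMA 2.3.** *Let $G$ be a bounded open set. Then $U_G\in\mathcal P(1)$. If $m=2$, then $U_G=V_G$.*

*Proof.* Fix $R>\operatorname{diam}G$ and put $A:=2R^{m-1}$. Let $x\in G$ and $y\notin G$ with $r:=\|y-x\|\le R$. The point $z:=x-(R/r)(y-x)$ is outside $G$. The one-step martingale from $x$ to $y$ and $z$ costs $(Rr^m+rR^m)/(R+r)\le Ar$. Thus

$$U_G\le V_G\le A\operatorname{dist}(\cdot,X\setminus G)\le AR.$$

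Take a martingale that starts at $x'$ and leaves $G$, and translate it by $x-x'$. Its terminal labels are then within $\|x-x'\|$ of $X\setminus G$. Continuing from them as above gives $U_G(x)\le U_G(x')+A\|x-x'\|$. So $U_G$ is bounded and $A$-Lipschitz, and the same argument applies to $V_G$.

Attaching martingales to the endpoints of a first step shows that

$$U_G(x)\le\sum_ip_i\big(U_G(x+h_i)+\|h_i\|^m\big)\tag{2.8}$$

for every finite convex combination with $\sum p_ih_i=0$. Fix $x$, and let $\psi(h)$ be the infimum of the right-hand side over finite convex combinations with $\sum p_ih_i=h$. Then $\psi$ is convex, $0\le\psi(h)\le U_G(x+h)+\|h\|^m$, and $\psi(0)=U_G(x)$. Being locally bounded, $\psi$ is continuous and has a subgradient $\xi$ at $0$. This $\xi$ satisfies (2.6) for $U_G$ with $a=1$.

Now let $m=2$ and $V:=V_G$. Inequality (2.8) holds for $V$ when the combination has two terms. It follows that $t\mapsto V(x+th)+t^2\|h\|^2$ is convex. Hence the one-sided directional derivative $V'(x;h)$ exists, and

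$$V'(x;h)\le V(x+h)-V(x)+\|h\|^2,\qquad |V'(x;h)|\le A\|h\|.$$

The two-term inequality also gives

$$V\big(x+t(h+k)/2\big)\le\tfrac12V(x+th)+\tfrac12V(x+tk)+\tfrac14t^2\|h-k\|^2.$$

Subtracting $V(x)$, dividing by $t$, and letting $t\downarrow0$ shows that $V'(x;\cdot)$ is sublinear. By the Hahn–Banach theorem it majorizes some $\xi\in X^*$, so $V\in\mathcal P(1)$. Averaging (2.6), we see that $V$ satisfies (2.8) for all finite combinations. Induction from the terminal nodes now gives $V(x_\nu)\le c_\nu$ in every martingale leaving $G$. Hence $V\le U_G$. ∎

**PROPOSITION 2.4.** *If (2.2) holds, then $U_B(x)\ge(1-\|x\|^m)/C$ for all $x$, and so $K_m(X)\le C$. If $X$ is $m$-smoothable, then $K_m(X)<\infty$.*

*Proof.* In a martingale leaving $B$, the inequality $1-\|x_\nu\|^m\le Cc_\nu$ holds at terminal nodes. Averaging (2.2) and using (2.3) shows that it passes from the children of a node to the node itself. This proves the first assertion.

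If $a\|\cdot\|'\le\|\cdot\|\le b\|\cdot\|'$, the definition and (2.4) give

$$K_m(X,\|\cdot\|)\le(b/a)^mK_m(X,\|\cdot\|').\tag{2.9}$$

The second assertion follows. ∎

In place of the Borwein–Preiss principle [3] used in [11], we use a form of the principle of Deville, Godefroy, and Zizler [6], with $U_B$ as the bump function.

**LEMMA 2.5.** *Suppose that $K:=K_m(X)<\infty$. Let $F:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and bounded below, and let $\varepsilon>0$ satisfy $\inf F<-\varepsilon$. Then there are $w\in\mathcal P(\varepsilon)$ with $0\le w\le\varepsilon$ and $v\in X$ such that $v$ minimizes $F-w$ and $F(v)<0$.*

*Proof.* Choose $a_k>0$ with $\sum_{k\ge1}2^{km}a_k\le\varepsilon$ and $\sum_{j>k}a_j\le a_k/(4K)$ for every $k$. Starting from $F_0:=F$, choose $x_k$ and define $w_k$ and $F_k$ by

$$F_{k-1}(x_k)<\inf F_{k-1}+\frac{a_k}{2K},\qquad w_k:=a_kU_B\big(2^k(\cdot-x_k)\big),\qquad F_k:=F_{k-1}-w_k.$$

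Then $w_k\in\mathcal P(2^{km}a_k)$ and $0\le w_k\le a_k$. By (2.7) with $r=1$, the functionals given by (2.6) for the $w_k$ at any fixed point form an absolutely convergent series. So $w:=\sum w_k$ belongs to $\mathcal P(\varepsilon)$, and $0\le w\le\varepsilon$.

We have $w_k(x_k)=a_k/K$, and $w_k$ vanishes outside $B_{2^{-k}}(x_k)$. Therefore

$$(F-w)(x_k)<\inf F_{k-1}-\frac{a_k}{2K},\qquad (F-w)(x)\ge\inf F_{k-1}-\frac{a_k}{4K}\quad\text{for }x\notin B_{2^{-k}}(x_k).$$

Thus, for each $k$, a minimizing sequence of $F-w$ eventually lies in $B_{2^{-k}}(x_k)$. It is a Cauchy sequence, and its limit $v$ is a minimizer by lower semicontinuity. Finally, $F(v)-w(v)\le\inf F<-\varepsilon$ gives $F(v)<0$. ∎

## 3. Error bounds in smoothable Banach spaces

Our main theorem bounds $f$ from below by the cost of leaving the infeasible set. By Proposition 2.4 it applies to every $m$-smoothable space.

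**THEOREM 3.1.** *Suppose that $K_m(X)<\infty$, and let $f:X\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous. If $G\subset X\setminus S$ is bounded and open and $(\mathrm N_\delta)$ holds at each point of $G$ where $f$ is finite, then*

$$f(x)\ge\delta\,U_G(x)\quad\text{for all }x\in G.\tag{3.1}$$

*In particular, if $f$ satisfies $(\mathrm N_\delta)$, then $S\ne\emptyset$ and*

$$\operatorname{dist}^m(x,S)\le\frac{K_m(X)}\delta\,f_+(x)\quad\text{for all }x\in X.\tag{3.2}$$

*Proof.* If (3.1) fails, there is $\theta\in(0,1)$ such that $F:=f_+-\theta\delta U_G$ has a negative infimum. This function is lower semicontinuous and bounded below by Lemma 2.3. Apply Lemma 2.5 with $0<\varepsilon<\min\{(1-\theta)\delta,-\inf F\}$ to obtain $w$ and $v$.

Since $F(v)<0$, we have $U_G(v)>0$ and $f(v)<\infty$. Thus $v\in G$ and $0<f(v)<\infty$. The function $u:=\theta\delta U_G+w$ belongs to $\mathcal P(\delta)$, and $v$ minimizes $f_+-u$. Hence there is $\xi\in X^*$ with

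$$f_+(v+h)-f(v)\ge u(v+h)-u(v)\ge\langle\xi,h\rangle-\delta\|h\|^m\quad\text{for all }h\in X.$$

This contradicts $(\mathrm N_\delta)$ at $v$ and proves (3.1).

For $x\notin S$ and $0<r<\operatorname{dist}(x,S)$, take $G=B_r(x)$. Then (3.1) and (2.4) give $f(x)\ge\delta r^m/K_m(X)$, which yields (3.2). Since $f$ is finite somewhere, $S\neq\emptyset$. ∎

**COROLLARY 3.2.** *Suppose that the norm of $X$ has modulus of smoothness of power $m$, and let $L$ be as in (2.1). If a proper lower semicontinuous $f$ satisfies $(\mathrm N_\delta)$, then*

$$f(x)\ge(\delta/L)\big(r^m-\|x-z\|^m\big)\quad\text{whenever }x\in B_r(z)\subset X\setminus S.$$

*In particular, (1.1) holds with $\gamma=L/\delta$.*

*Proof.* Combine (3.1), (2.4), and Proposition 2.4 with $C=L$. For the last assertion take $z=x$. ∎

*Remark 3.1.* Corollary 3.2 divides the constant of [11, Theorem 3.1] by $m$ under a strictly weaker hypothesis. For instance, let $\delta'>\delta$, and let $f$ be any lower semicontinuous function with $f\ge\delta'(1-\|\cdot\|^2)$ on $B$ and $f\le0$ elsewhere. For $x\in B$ and $\xi\in X^*$, the two steps $h_1,h_2$ in (2.5) satisfy

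$$\sum_ip_i\big(f_+(x+h_i)-\langle\xi,h_i\rangle+\delta\|h_i\|^m\big)\le\delta(1-\|x\|^2)<f(x).$$

So $f$ satisfies $(\mathrm N_\delta)$. It may have local minimizers in $B$, at which $(\mathrm I_\delta)$ fails. In Euclidean space with $m=2$, estimate (3.1) is closely related to Oberman's description of convex envelopes by an obstacle problem [16].

We next show that (3.1) is exact at each point of each $G$.

**THEOREM 3.3.** *Let $X$ be any Banach space, $G$ a bounded open set, $x_0\in G$, and $\varepsilon>0$. There is a lower semicontinuous $f:X\to[0,\infty]$ satisfying $(\mathrm N_\delta)$ such that*

$$S=X\setminus G\quad\text{and}\quad f(x_0)<\delta U_G(x_0)+\varepsilon.$$

*If $m=2$, then $f$ can be chosen to satisfy $(\mathrm I_\delta)$. In either case, if $G=B$, it can also be chosen Lipschitz.*

*Consequently, the constant in (3.2) cannot be lowered, even for Lipschitz functions. For $m=2$ it cannot be lowered for Lipschitz functions satisfying $(\mathrm I_\delta)$.*

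*Proof.* Choose $\delta'>\delta$ and a martingale that starts at $x_0$, leaves $G$, and has cost $c$ with $\delta'c<\delta U_G(x_0)+\varepsilon$. If $m=2$, take it binary, as Lemma 2.3 permits.

For each label $x\in G$, consider the nodes labeled $x$ at which $c_\nu$ is least, and let $\nu(x)$ be one of greatest depth. This node is not terminal. It has a child with a label different from $x$, since otherwise (2.3) would give a child labeled $x$ with no larger value of $c$. In particular $c_{\nu(x)}>0$.

*The nonlocal condition.* Put $\psi(x):=\min\{c_\nu:x_\nu=x\}$, with $\min\emptyset=\infty$, and define

$$f:=\delta'\psi\ \text{ on }G,\qquad f:=0\ \text{ on }X\setminus G.\tag{3.3}$$

Then $f$ is lower semicontinuous and positive on $G$, and $f(x_0)\le\delta'c$. Let $x\in G$ be a label and let $\xi\in X^*$. Summing over the children $\nu'$ of $\nu(x)$, with $h_{\nu'}:=x_{\nu'}-x$, we get

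$$\sum p_{\nu'}\big(f(x+h_{\nu'})-\langle\xi,h_{\nu'}\rangle+\delta\|h_{\nu'}\|^m\big)\le\sum p_{\nu'}\big(\delta'c_{\nu'}+\delta\|h_{\nu'}\|^m\big)<\delta'c_{\nu(x)}=f(x).$$

So one of the $h_{\nu'}$ verifies $(\mathrm N_\delta)$.

*The infinitesimal condition for $m=2$.* Consider each node $\nu$ whose two children have distinct labels $y_0,y_1$, and let $c_0,c_1$ be the values of $c$ at these children. For $t\in[0,1]$ set

$$y_\nu(t):=(1-t)y_0+ty_1,\qquad q_\nu(t):=(1-t)c_0+tc_1+t(1-t)\|y_1-y_0\|^2.$$

If $t_\nu\in(0,1)$ is the weight of the second child, then $y_\nu(t_\nu)=x_\nu$ and $q_\nu(t_\nu)=c_\nu$. Redefine

$$\psi(x):=\min\{q_\nu(t):y_\nu(t)=x\},$$

and define $f$ by (3.3). The function $\psi$ is lower semicontinuous, and its domain is a finite union of segments. Again $f$ is lower semicontinuous and $f(x_0)\le\delta'c$.

Let $x\in G$ with $\psi(x)<\infty$. The minimum defining $\psi(x)$ is attained at some $(\nu,t)$ with $0<t<1$. Indeed, if it is attained at an endpoint, then $x$ is a label and $\psi(x)\ge c_{\nu(x)}=q_{\nu(x)}(t_{\nu(x)})$. It follows that $f(x)>0$. Moreover, for $h=s(y_1-y_0)$ with small $s>0$,

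$$f(x+h)+f(x-h)-2f(x)\le\delta'\big(q_\nu(t+s)+q_\nu(t-s)-2q_\nu(t)\big)=-2\delta'\|h\|^2.$$

For every $\xi$, the quotient in $(\mathrm I_\delta)$ is therefore at most $-\delta'$ at $h$ or at $-h$. So $f$ satisfies $(\mathrm I_\delta)$.

*Lipschitz examples.* Let $G=B$, and take $\psi$ and $f$ from either construction. Put $\varphi:=\delta'(1-\|\cdot\|^2)_+$ and

$$\tilde f(x):=\min\Big\{\varphi(x),\ \min_{y}\big(\delta'\psi(y)+2\delta'\|x-y\|\big)\Big\}.$$

The inner minimum is attained because $\psi$ is lower semicontinuous with compact domain. Both $\varphi$ and $\tilde f$ are nonnegative, $2\delta'$-Lipschitz, and zero outside $B$. Hence

$$\tilde f(z)\le f(y)+2\delta'\|z-y\|\quad\text{for all }y,z\in X.\tag{3.4}$$

In particular $\tilde f(x_0)\le f(x_0)$. The function $\varphi$ satisfies $(\mathrm N_\delta)$ by Remark 3.1. If $m=2$, it satisfies $(\mathrm I_\delta)$, as its second differences along a line through $0$ and $x$ show.

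Let $x\in B$. If $\tilde f(x)=\varphi(x)$, then $\tilde f(x)>0$, and $\tilde f$ inherits the required condition at $x$ from $\varphi\ge\tilde f$. Otherwise, let $y$ attain the inner minimum. Then $2\delta'\|x-y\|<\varphi(x)$, so $y\in B$ and $\tilde f(x)=f(y)+2\delta'\|x-y\|>0$. By (3.4),

$$\tilde f(x+h)-\tilde f(x)\le f(y+h)-f(y)\quad\text{for all }h\in X.$$

So $\tilde f$ inherits at $x$ the condition that $f$ has at $y$.

For the last assertion take $G=B$ and $x_0=0$. Then $\operatorname{dist}(0,S)=1$, while $\tilde f(0)<\delta/K_m(X)+\varepsilon$. ∎

To evaluate the constant in $L_p$ for $1<p<2$, put

$$C_p:=\max_{0\le t\le1}\big((1-t)^p-t^p+pt^{p-1}\big).$$

This is Pinelis's constant in the von Bahr–Esseen inequality. The maximum is attained at a point $t_p\in(0,1/2)$ [17, Proposition 1.8]. The upper estimates for $K_m$ in the next theorem rest on known inequalities from [2, 17].

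**THEOREM 3.4.** *The following equalities hold.*

(i) *$K_2(X)=1$ if $X$ is a Hilbert space.*

(ii) *$K_2(X)=p-1$ if $X=L_p(\mu)$ is infinite dimensional and $2\le p<\infty$.*

(iii) *$K_p(X)=C_p$ if $X=L_p(\mu)$ is infinite dimensional and $1<p<2$.*

*In each case, with the indicated exponent $m$, the number $K_m(X)/\delta$ is the least $\gamma$ such that (1.1) holds for all proper lower semicontinuous functions satisfying $(\mathrm I_\delta)$.*

*Proof.* In cases (i) and (ii) the last assertion follows from Theorems 3.1 and 3.3. In cases (ii) and (iii) we use the fact that $X$ contains $\ell_p$ isometrically.

(i) Inequality (2.2) holds with $C=1$, and $K_2(X)\ge1$ in every space.

(ii) By [2, Proposition 3], $\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2(p-1)\|h\|^2$. Thus $t\mapsto\|x+th\|^2-(p-1)t^2\|h\|^2$ is concave. This gives (2.2) with $C=p-1$, so $K_2(X)\le p-1$.

For the reverse inequality, work in an isometric copy of $L_p(\{-1,1\}^n)$ with the uniform probability and coordinate functions $r_1,\dots,r_n$. Fix $t\in(0,1)$ and let

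$$a:=\Big(\frac{(1+t)^p+(1-t)^p}2\Big)^{1/p}>1.$$

Move first from $0$ to the constant functions $\pm a^{-n}$. Then, for $k=1,\dots,n$, move from the current label $y$ to $(1\pm tr_k)y$ with equal weights. Since $y$ depends only on $r_1,\dots,r_{k-1}$, this step has length $t\|y\|$ and multiplies the norm by $a$. The terminal labels have norm $1$, so

$$U_B(0)\le a^{-2n}+t^2\sum_{j=1}^na^{-2j}\le a^{-2n}+\frac{t^2}{a^2-1}.$$

Let $n\to\infty$ and then $t\downarrow0$. Since $a^2=1+(p-1)t^2+o(t^2)$, we get $K_2(X)\ge p-1$.

(iii) Let $R(s):=|s+1|^p-|s|^p-p|s|^{p-1}\operatorname{sgn}s$. Concavity of $t\mapsto t^{p-1}$ gives $R'\ge0$ on $(-\infty,-1)$ and $R'\le0$ on $(0,\infty)$. Hence $\sup R=\max_{[-1,0]}R=C_p$. By homogeneity and integration, (2.2) holds with $C=C_p$. Thus $K_p(X)\le C_p$.

Let $(e_i)_{i\ge1}$ be the unit vector basis of a copy of $\ell_p$ in $X$. Fix $\varepsilon\in(0,1)$ and $\delta'>\delta$, and put

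$$a:=\delta'/C_p,\qquad D:=\Big\{\sum x_ie_i\in\ell_p:|x_i|\ge\varepsilon2^{-i}\text{ for all }i\Big\}.$$

Let $f:=a(1-\|\cdot\|^p)$ on the closed set $D$, and $f:=\infty$ elsewhere. We verify $(\mathrm I_\delta)$. Given $x\in D$ and $\xi\in X^*$, set $\beta_i:=x_i\langle\xi,e_i\rangle+ap|x_i|^p$. If $h=sx_ie_i$ and $|1+s|\ge1$, then $x+h\in D$ and

$$f(x+h)-f(x)-\langle\xi,h\rangle=-a|x_i|^p\big(|1+s|^p-1-ps\big)-s\beta_i.\tag{3.5}$$

If some $\beta_i>0$, letting $s\downarrow0$ shows that the lower limit in $(\mathrm I_\delta)$ is $-\infty$. Otherwise take $s=-1/t_p$. Then $|1+s|\ge1$ and $|1+s|^p-1-ps=C_p|s|^p$, so (3.5) is at most $-\delta'\|h\|^p$ for every $i$. Since $\|h\|=|x_i|/t_p$ is positive and tends to $0$ as $i\to\infty$, condition $(\mathrm I_\delta)$ holds.

At $x^0:=\sum\varepsilon2^{-i}e_i$ we have $\operatorname{dist}(x^0,S)\ge1-\varepsilon$ and $f(x^0)\le\delta'/C_p$. Letting $\varepsilon\downarrow0$ and $\delta'\downarrow\delta$ shows that every $\gamma$ valid under $(\mathrm I_\delta)$ is at least $C_p/\delta$. By Theorem 3.1 the constant $K_p(X)/\delta$ is valid, so $K_p(X)=C_p$. ∎

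*Remark 3.2.* In a Hilbert space the constant of [11] is $2/\delta$, and the optimal one is $1/\delta$. In $L_{3/2}[0,1]$, taking $y=-x$ in (2.1) gives $mL\ge3/\sqrt2=2.12\ldots$, whereas $C_{3/2}=1.306\ldots$. Nonsmooth norms are covered as well. For example, $K_2(\ell_1^n)=n$: the upper estimate follows from (2.9), and the lower one from the martingale with steps $\pm e_k/n$, $k=1,\dots,n$.

*Remark 3.3.* For $m<2$ we do not determine the best constant under $(\mathrm I_\delta)$ in every space, and that problem can be degenerate. Suppose that $X$ is $m'$-smoothable with $m<m'\le2$. Condition $(\mathrm I_\delta)$ with exponent $m$ implies $(\mathrm I_{\delta'})$ with exponent $m'$ for every $\delta'$. By Theorem 3.1, $f$ then takes no finite positive value. Theorem 3.3 shows that $(\mathrm N_\delta)$ never degenerates in this way.

Condition $(\mathrm N_\delta)$ is not necessary for (1.1), as $f=\|\cdot\|^m$ shows. It becomes necessary when only small functionals are tested. For $\alpha>0$, let $(\mathrm N_{\delta,\alpha})$ denote condition $(\mathrm N_\delta)$ restricted to those $\xi$ with

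$$\|\xi\|\le\alpha f(x)^{1-1/m}.$$

**THEOREM 3.5.** *Let $f:X\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous.*

(i) *If $K:=K_m(X)<\infty$ and $f$ satisfies $(\mathrm N_{\delta,\alpha})$, then (1.1) holds with $\gamma=K^m\max\{(2m/\alpha)^m,\ m/\delta\}$.*

(ii) *If (1.1) holds, then $f$ satisfies $(\mathrm N_{\delta,\alpha})$ whenever $\alpha\gamma^{1/m}+\delta\gamma<1$.*

*Proof.* (i) Put $g:=f_+^{1/m}$ and fix $0<\tau<\min\{\alpha/(2m),(\delta/m)^{1/m}\}$. It suffices to prove that $g(x)\ge\tau r/K$ whenever $B_r(x)\cap S=\emptyset$.

Suppose that this fails for some $x$ and $r$, and let $u:=\tau r\,U_B((\cdot-x)/r)$. Then $u\in\mathcal P(\tau r^{1-m})$, $0\le u\le\tau r$, and $g(x)<u(x)$. For small $\varepsilon>0$, Lemma 2.5 applied to $g-u$ gives $w$ and a minimizer $v$ of $g-u-w$ with $g(v)<u(v)$. Thus $v\in B_r(x)$ and $0<g(v)<\tau r$. Applying (2.6) and (2.7) to $u+w$, we find $\zeta\in X^*$ such that

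$$g(v+h)-g(v)\ge\langle\zeta,h\rangle-(\tau r^{1-m}+\varepsilon)\|h\|^m\ \text{ for all }h,\qquad\|\zeta\|\le2\tau+\varepsilon(r^{-1}+r^{m-1}).$$

Let $\lambda:=mg(v)^{m-1}=mf(v)^{1-1/m}$. Convexity of $t\mapsto t^m$ gives

$$f_+(v+h)\ge f(v)+\langle\lambda\zeta,h\rangle-\lambda(\tau r^{1-m}+\varepsilon)\|h\|^m\quad\text{for all }h.$$

If $\varepsilon$ is small enough in terms of $\tau$ and $r$, then $\|\lambda\zeta\|\le\alpha f(v)^{1-1/m}$ and

$$\lambda(\tau r^{1-m}+\varepsilon)\le m\tau^m+\varepsilon m(\tau r)^{m-1}\le\delta.$$

This contradicts $(\mathrm N_{\delta,\alpha})$ at $v$.

(ii) Choose $\gamma_1>\gamma$ with $\alpha\gamma_1^{1/m}+\delta\gamma_1<1$. If $0<f(x)<\infty$, there is $h$ with $x+h\in S$ and $\|h\|^m\le\gamma_1f(x)$. For $\|\xi\|\le\alpha f(x)^{1-1/m}$ we obtain

$$f(x)+\langle\xi,h\rangle-\delta\|h\|^m\ge f(x)\big(1-\alpha\gamma_1^{1/m}-\delta\gamma_1\big)>0=f_+(x+h).\qquad∎$$

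## 4. Error bounds in general Banach spaces

We now show that the class of spaces in section 3 cannot be enlarged. Renorming consequences of pointwise smoothness were studied in [8] and, under the Radon–Nikodým property, in [7]. The following lemma needs neither that property nor separability. Its proof uses a discounted version of Pisier's martingale construction [18] and the familiar passage from a smooth convex function to a norm (cf. [9]).

**LEMMA 4.1.** *If $X$ is not $m$-smoothable, there is a convex $2$-Lipschitz function $\Phi$ on $X$ such that $\|\cdot\|\le\Phi\le2\|\cdot\|$ and*

$$\limsup_{h\to0}\frac{\Phi(x+h)+\Phi(x-h)-2\Phi(x)}{\|h\|^m}=\infty\quad\text{for every }x\in B.\tag{4.1}$$

*Proof.* Let $\mathcal C$ be the set of even, convex, $1$-Lipschitz functions $g\ge\|\cdot\|$. Each of them satisfies $g\le g(0)+\|\cdot\|$, and $\mathcal C$ is a complete metric space under the uniform distance. Fix $A>0$ and define

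$$Tg(x):=\sup_{h\in X}\Big\{\frac{g(x+h)+g(x-h)}2-A\|h\|^m\Big\}.$$

We have $g\le Tg\le g+\sup_{t\ge0}(t-At^m)<\infty$, so $T$ maps $\mathcal C$ into itself. It is also nonexpansive. By the contraction principle, for each $\lambda\in(0,1)$ there is $g_\lambda\in\mathcal C$ with

$$g_\lambda=\lambda\|\cdot\|+(1-\lambda)Tg_\lambda.\tag{4.2}$$

We claim that $g_\lambda(0)>1$ for some $\lambda$. Otherwise, by Tychonoff's theorem, $(g_\lambda)$ has a pointwise cluster point $g\in\mathcal C$ as $\lambda\downarrow0$, with $g(0)\le1$. From (4.2) we get

$$g(x+h)+g(x-h)-2g(x)\le2A\|h\|^m\quad\text{for all }x,h\in X.\tag{4.3}$$

Let $a:=g(0)+1$, and let $\|\cdot\|'$ be the Minkowski functional of $\{g\le a\}$. It is a norm with $\|\cdot\|'\le\|\cdot\|\le2\|\cdot\|'$.

Take $x$ with $\|x\|'=1$ and a subgradient $\xi$ of $g$ at $x$. Then $g(x)=a$, $\|\xi\|\le1$, and $\langle\xi,x\rangle\ge g(x)-g(0)=1$. If $k\in\ker\xi$, then $g(x-k)\ge a$, so (4.3) gives $g(x+k)\le a+\eta$ with $\eta:=2A\|k\|^m$. By convexity,

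$$g\Big(\frac{x+k}{1+\eta}\Big)\le\frac{a+\eta+\eta g(0)}{1+\eta}=a.$$

Therefore $\|x+k\|'\le1+2A\|k\|^m$ for all $k\in\ker\xi$.

Given $h$ with $\tau:=\|h\|'\le1/4$, write $h=sx+k$ with $s:=\langle\xi,h\rangle/\langle\xi,x\rangle$. Then $k\in\ker\xi$, $|s|\le\|h\|\le1/2$, and $\|k\|\le3\|h\|\le6\tau$. Hence

$$\|x\pm h\|'\le1\pm s+2A(1\pm s)^{1-m}\|k\|^m\le1\pm s+144A\tau^m.$$

So the modulus of smoothness of $\|\cdot\|'$ is at most $144A\tau^m$ for $\tau\le1/4$. For $\tau\ge1/4$ it is at most $\tau\le4\tau^m$. Thus $X$ is $m$-smoothable, and this contradiction proves the claim.

For $A=4^j$, $j\ge1$, let $g^{(j)}$ be a function $g_\lambda$ with $g_\lambda(0)>1$. Let $x\in B$. Since $g^{(j)}$ is even and convex, $g^{(j)}(x)\ge g^{(j)}(0)>\|x\|$. So (4.2) gives $Tg^{(j)}(x)>g^{(j)}(x)$, and there is $h_j$ with

$$2\cdot4^j\|h_j\|^m<g^{(j)}(x+h_j)+g^{(j)}(x-h_j)-2g^{(j)}(x)\le2\|h_j\|.$$

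In particular $h_j\ne0$ and $h_j\to0$. Put

$$\Phi:=\|\cdot\|+\sum_{j\ge1}2^{-j}\big(g^{(j)}-g^{(j)}(0)\big).$$

This function is convex and $2$-Lipschitz, and $\|\cdot\|\le\Phi\le2\|\cdot\|$. Every summand has nonnegative second differences, so the quotient in (4.1) exceeds $2^{j+1}$ at $h_j$. ∎

**THEOREM 4.2.** *For a Banach space $X$ and $1<m\le2$, the following statements are equivalent.*

(a) *$X$ is $m$-smoothable.*

(b) *$K_m(X)<\infty$.*

(c) *A proper lower semicontinuous function on $X$ has an error bound of order $m$ if and only if it satisfies $(\mathrm N_{\delta,\alpha})$ for some $\delta,\alpha>0$.*

(d) *For every Lipschitz $f:X\to[0,\infty)$ that vanishes at $0$ and satisfies $(\mathrm I_\delta)$ for all $\delta>0$, there are $q,\gamma>0$ such that $\operatorname{dist}^q(x,S)\le\gamma f(x)$ for all $x$ near $0$.*

*Proof.* Proposition 2.4 gives (a)⇒(b), and Theorem 3.5 gives (b)⇒(c). Since $(\mathrm I_\delta)$ implies $(\mathrm N_{\delta,\alpha})$, statement (c) implies (d) with $q=m$.

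Suppose that (a) fails, and take $\Phi$ from Lemma 4.1. Fix a unit vector $z$, and put $z_k:=2^{-k}z$ and $r_k:=2^{-k-2}$ for $k\ge1$. The balls $B_{r_k}(z_k)$ are pairwise disjoint and do not contain $0$. Define

$$f(x):=\sup_{k\ge1}\,2^{-k^2}\Big(1-\Phi\Big(\frac{x-z_k}{r_k}\Big)\Big)_+.$$

The $k$th function in the supremum vanishes outside $B_{r_k}(z_k)$ and has Lipschitz constant at most $2^{k+3-k^2}\le8$. So $f$ is Lipschitz and $f(0)=0$.

Let $f(x)>0$. Then $x\in B_{r_k}(z_k)$ for some $k$, and near $x$ the function $f$ equals $2^{-k^2}(1-\Phi((\cdot-z_k)/r_k))$. By (4.1),

$$\liminf_{h\to0}\frac{f(x+h)+f(x-h)-2f(x)}{\|h\|^m}=-\infty.$$

For any $\xi$, this quotient is the sum of the quotients in $(\mathrm I_\delta)$ at $h$ and at $-h$. Hence $f$ satisfies $(\mathrm I_\delta)$ for every $\delta>0$.

Finally, $f(z_k)=2^{-k^2}$, and $f>0$ on $B_{r_k/2}(z_k)$. Thus $z_k\to0$ and, for every $q>0$,

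$$\frac{\operatorname{dist}^q(z_k,S)}{f(z_k)}\ge2^{k^2-q(k+3)}\to\infty.$$

So (d) fails. ∎

In particular, the conclusion of [11, Theorem 3.1] fails in every nonreflexive space, whatever constant is allowed. With $m=2$ it also fails in infinite-dimensional $L_p$ for $1<p<2$, since these spaces are not $2$-smoothable [15]. This distinguishes $(\mathrm I_\delta)$ and $(\mathrm N_\delta)$ from the slope conditions of [1, 5, 13], which yield error bounds in every complete metric space.
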